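# Temporal Logic Traffic Control with Holding: Polynomial in the Network, Doubly Exponential in the Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gridded abstractions of signalized traffic networks grow exponentially with the number of links. We show that controller synthesis can avoid this growth. We consider first-in-first-out networks of any topology whose signals may hold back an approach that has the right of way. Demand is chosen adversarially at each step from one of $r$ boxes. The objective is a linear temporal logic formula over upper bounds on queues, signal phases and demand scenarios. Given a precision $N$, our algorithm either returns a correct finite-memory controller or proves that no controller exists for a stressed network. In that network each link receives a further $1/N$ of its storage per step, and storage and thresholds are lowered by a margin proportional to the local saturation flows, plus $1/N$ of the storage. The running time is a fixed polynomial in the size of the network, times a factor depending only on $r$, $N$, the length of the formula, and the number of constrained entry links that may overflow. The proof uses an abstraction whose states are trees of future commitments, and it applies to any game with polyhedral convex transitions and finitely many discrete moves. The factor is doubly exponential in $N$. Under the exponential time hypothesis this is optimal when demand may follow a clock. Without holding, or with a much smaller margin, the problem is NP-hard even when all these parameters are fixed.

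## I. Introduction

Much of the theory of signal control concerns the stability of queues [1]. Coogan, Aydin Gol, Arcak and Belta [2] showed how to enforce richer objectives, written in linear temporal logic (LTL), on networks with finite storage and first-in-first-out blocking. They partition the state space into boxes and use componentwise monotonicity to bound the successors of each box cheaply. However, a grid with $N$ intervals on each of $n$ links still has $N^n$ boxes, and the number of signal inputs is exponential too. Reducing the number of states is the first problem left open in [2].

In this paper, we remove the exponential dependence on the network altogether. We construct an abstraction with a bound on its number of states that does not involve the number of links. The resulting algorithm is sound, is complete up to a margin, and runs in polynomial time when four parameters are fixed: the length of the formula, the number of demand scenarios, the precision, and the number of constrained entry links that may overflow. A single atomic proposition may bound every queue in the network. The network may contain merges, diverges and cycles, and the demand may exceed its capacity.

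We require that the formula only asks for queues to be small, and that a signal may hold back an approach that has the right of way. The margin includes a few time steps of saturation flow, and the cost is doubly exponential in the precision. We prove that, under standard complexity assumptions, neither holding, nor a margin of this order, nor the double exponential can be dispensed with. The last of these lower bounds uses time-dependent demand. Our results concern complexity, and we do not claim that the algorithm is practical as it stands.

Later work has exploited mixed monotonicity [3], order-compatible specifications [4] and assume-guarantee contracts [5], or has replaced the grid by mixed-integer programs for monotone systems [6]. Abstractions that are complete up to a perturbation are known for nonlinear systems [7] and for monotone systems [8], but both partition the state space. Partitions need exponentially many cells to approximate trajectories to a given accuracy [9]. Abstractions whose states are finite strings appear in [10] and [11], and the error bounds in [11] rest on incremental stability. We know of no earlier method for the present problem that combines a completeness guarantee with a running time polynomial in the number of links.

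Our abstraction uses convexity in place of stability. Its states record which discrete moves the controller will make during the next $N$ steps, for every demand sequence. A linear program decides whether such a commitment can be honored from some continuous state. Consecutive commitments must agree where they overlap, so the $N$ continuous trajectories that justify them can be averaged. The average obeys the dynamics up to an error of $1/N$ in every dimension.

Several ingredients are borrowed. Averaging staggered finite-horizon solutions comes from online convex optimization [12], and scenario trees come from predictive control [13]. That metering makes convex relaxations of traffic models attainable is known from [14], [15]. Our rounding of phases is a greedy rule for the chairman assignment problem [16]. The new step is the agreement condition, which makes averaging compatible with nonconvex, infinite-horizon objectives and an adversary.

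Section II fixes notation, Section III gives the model, and Section IV states the problem. Section V reduces it to a convex game, and Section VI abstracts such games. Section VII contains the synthesis theorem, the lower bounds and an extension to linear systems. Section VIII discusses a corridor, and Section IX concludes.

## II. Preliminaries

Vector inequalities are elementwise, $[a]_+=\max\{a,0\}$, and $X-X=\{x-x' : x,x'\in X\}$. A *polytope* is a bounded, possibly empty set given by rational linear inequalities, which may involve auxiliary variables. All numerical input data are rational. For a finite alphabet $I$, we write $I^*$, $I^{<N}$ and $I^{\le N}$ for the sets of finite words, words shorter than $N$, and words of length at most $N$. The empty word is $\varnothing$.

LTL formulae [17] are in negation normal form, and the length $|\varphi|$ counts each atomic proposition, or *atom*, as one symbol. We use three known facts.

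- **(F1)** If an atom never occurs negated in $\varphi$, then making it true at more time steps preserves satisfaction of $\varphi$.
- **(F2)** A deterministic parity automaton for $\varphi$ with $2^{2^{O(|\varphi|)}}$ states and $2^{O(|\varphi|)}$ priorities can be built in time $2^{2^{O(|\varphi|)}}$ [17], [18].
- **(F3)** A parity game with $V$ vertices and $p$ priorities can be solved, and a memoryless winning strategy found, in time $2^{O(p^2)}V^{O(1)}$ [19].

The *exponential time hypothesis* (ETH) [20] implies that 3-SAT cannot be decided in time subexponential in the number of variables.

## III. Signalized Network Model with Holding

We follow the model of [2]. The network has links $\mathcal L$ and intersections $\mathcal V$. Link $l$ ends at the intersection $\eta(l)$. It starts at the intersection $\tau(l)$, unless it is an *entry link*. It has storage $x_l^{\rm cap}>0$, saturation flow $c_l>0$ and queue $x_l\in[0,x_l^{\rm cap}]$. The turn ratio $\beta_{jl}\ge0$ vanishes unless $\eta(j)=\tau(l)$, and $\sum_l\beta_{jl}\le1$.

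Intersection $v$ has a nonempty, explicitly listed set $\mathcal S_v$ of *phases*, each a set of links ending at $v$. Let $k=\max_v|\mathcal S_v|$. For a phase $\sigma$, a link $j\in\sigma$ and a link $l$ with $\beta_{jl}>0$, there is a supply ratio $\alpha^\sigma_{jl}>0$, with $\sum_j\alpha_{jl}^\sigma\le1$.

At each step the controller selects a phase $\pi_v\in\mathcal S_v$ at every intersection. The links of $\pi_v$ have the *right of way*. It also selects $s\in\{0,1\}^{\mathcal L}$, where $s_l=1$ means that $l$ is *actuated* and requires $l\in\pi_{\eta(l)}$. A link that has the right of way but is not actuated is *held*. The outflows and the next state are

$$g_l=s_l\min\Big\{x_l,\ c_l,\ \min_{j:\beta_{lj}>0}\frac{\alpha_{lj}^{\pi_{\eta(l)}}}{\beta_{lj}}\,(x_j^{\rm cap}-x_j)\Big\},\tag{1}$$

$$x_l'=\min\{x_l^{\rm cap},\tilde x_l\},\qquad \tilde x_l=x_l-g_l+\sum_j\beta_{jl}g_j+d_l,\tag{2}$$

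where $d\ge0$ is the exogenous demand. Link $l$ *overflows* if $\tilde x_l>x_l^{\rm cap}$. When no link is ever held, these are the dynamics of [2].

Demand is described by a finite automaton with states $\Theta$, initial state $\theta^0$ and alphabet of *scenarios* $I=\{1,\dots,r\}$. We write $\theta w$ for the state reached from $\theta$ by the word $w$. After the controller has moved, the environment chooses $i\in I$ and a demand

$$\underline d(\theta,i)\le d\le\overline d(\theta,i),$$

and $\theta$ becomes $\theta i$. The controller then learns $i$. The union of $r$ boxes used in [2] is the case $|\Theta|=1$. Larger automata can describe time-of-day profiles.

## IV. Problem Formulation and Approach

We allow three kinds of atoms.

- A *queue atom* is $x\le b$, where each $b_l$ is a number or $+\infty$.
- A *signal atom* prescribes the phase $\pi_v$ at each intersection of some subset of $\mathcal V$.
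- A *scenario atom* is a subset of $\Theta\times I$.

Only scenario atoms may be negated. The condition $\pi_v\ne\sigma$ is still available, as a disjunction of signal atoms. The class contains persistence properties $\Diamond\Box(x\le b)$, responses $\Box(x_l>C_1\to\Diamond\, x_l\le C_2)$, deadlines, minimum phase durations, and LTL assumptions on the demand scenarios. It does not contain lower bounds on queues or flows.

An instance $\Pi$ consists of a network, a demand automaton, a formula $\varphi$, a vector $x^0$, and a set $O$ of entry links that are permitted to overflow. Its encoding length is $\|\Pi\|$. Let $O_\varphi$ be the set of links in $O$ on which some queue atom has a finite bound, and let $m=|O_\varphi|$.

**Control Synthesis Problem.** *Find a strategy such that, for every initial state $0\le x[0]\le x^0$ and every admissible demand, $\varphi$ holds and no link outside $O$ overflows.*

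A strategy may use the whole history of states and scenarios. If demand arrives only on entry links and $O$ contains them all, the overflow requirement is void.

To state completeness, fix an integer *precision* $N\ge1$ and put

$$\Delta_l=k\Big(c_l+\sum_j\beta_{jl}c_j\Big)+\frac{x_l^{\rm cap}}N,\qquad \rho_l=\max_{\sigma,j}\frac{\beta_{jl}c_j}{\alpha^\sigma_{jl}}.\tag{3}$$

The maximum is over the supply ratios of link $l$, and $\rho_l=0$ if there are none. Let $\bar x_l=x_l^{\rm cap}$ for $l\in O$, and $\bar x_l=x_l^{\rm cap}-\rho_l-\Delta_l$ otherwise.

**Definition 1 (Stressed instance).** The instance $\Pi_N$ is obtained from $\Pi$ by adding $x^{\rm cap}/N$ to every demand vector, replacing each queue atom $x\le b$ by $x\le b-\Delta$, and reducing the storage to $\bar x$. It has no solution unless $x^0\le\bar x$.

Our goal is to solve $\Pi$ or to prove that $\Pi_N$ has no solution. The added demand is the amount by which a grid with $N$ intervals per link may round a queue upward in one step. The first term of $\Delta_l$ pays for on/off signals, and $\rho_l$ is the free space that prevents blocking.

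## V. Convexity of Traffic Networks with Holding

We first separate the discrete decisions of a controller from its continuous ones.

**Definition 2 (Convex game).** A *convex game* $\Gamma$ consists of

- polytopes $X$ of states and $U$ of inputs, and an initial state $y^0\in X$;
- an automaton $(\Theta,\theta^0,I)$ as above, and a finite set $\Lambda$ of *labels*;
- a polytope $T(\theta,\lambda,i)\subseteq X\times U\times X$ for each $(\theta,\lambda,i)\in\Theta\times\Lambda\times I$;
- an LTL formula $\varphi$ whose atoms are subsets of $\Theta\times\Lambda\times I$.

For $\epsilon\ge0$, an *$\epsilon$-solution* consists of maps $\lambda:I^*\to\Lambda$, $y:I^*\to X$ and $u:I^*\to U$, with $y(\varnothing)=y^0$, that have two properties. First, for all $w\in I^*$ and $i\in I$ there is $z$ with

$$(y(w),u(w),z)\in T(\theta^0w,\lambda(w),i),\qquad y(wi)-z\in\epsilon(X-X).\tag{4}$$

Second, for every infinite word $i_0i_1\cdots$ with prefixes $w_t=i_0\cdots i_{t-1}$, the sequence $(\theta^0w_t,\lambda(w_t),i_t)$ satisfies $\varphi$. A $0$-solution is called *exact*.

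We associate a convex game $\Gamma_N$ with $\Pi$, assuming $x^0\le\bar x$. Let $X=[0,\bar x]$ and $y^0=x^0$. An input is a pair $(f,\mu)$, where $\mu_v$ is a probability vector on $\mathcal S_v$ for each $v$, and

$$0\le f_l\le c_l\sum_{\sigma\ni l}\mu_{\eta(l)}(\sigma).\tag{5}$$

A label is a pair $(P,o)$. Here $P$ is a set of queue and signal atoms of $\varphi$, which we call *asserted*, and $o$ assigns a subset $o(i)\subseteq O_\varphi$ to each scenario. Hence

$$|\Lambda|\le2^{|\varphi|+mr}.\tag{6}$$

Define the convex functions

$$G_l(y,f)=[y_l-f_l]_++\sum_j\beta_{jl}f_j .$$

The polytope $T(\theta,(P,o),i)$ is cut out by the following conditions:

- $y\le b-\Delta$ for each asserted queue atom $x\le b$;
- $\mu_v(\sigma)=1$ whenever an asserted signal atom prescribes $\sigma$ at $v$;
- $z_l=x_l^{\rm cap}$ for $l\in o(i)$;
- for $l\notin O$ and for $l\in O_\varphi\setminus o(i)$,

$$z_l\ge G_l(y,f)+\overline d_l(\theta,i)+x_l^{\rm cap}/N.\tag{7}$$

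The objective is $\varphi$, with a queue or signal atom read as true exactly when it is asserted.

**Lemma 1.** *If $\Pi_N$ has a solution, then $\Gamma_N$ has an exact solution.*

*Proof.* Run the solution of $\Pi_N$ from $x^0$, always with the largest demand in the chosen box. After the scenario word $w$, let $y(w)$ be the state, $f(w)$ the outflows (1), and $\mu(w)$ the point masses on the selected phases. Let $P(w)$ consist of the atoms whose counterparts in $\Pi_N$ are true. Let $o(w)(i)$ consist of the links of $O_\varphi$ that overflow if the next scenario is $i$.

Then (5) holds. Since $f\le y$, the right side of (7) equals $\tilde x_l$ in $\Pi_N$. So (7) holds with equality on the links that do not overflow, while the links in $o(w)(i)$ become full. The objective holds because the strategy enforces it in $\Pi_N$. ∎

In the other direction, we may start from an approximate solution and must produce on/off signals.

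**Lemma 2.** *Every $(1/N)$-solution of $\Gamma_N$ yields a solution of $\Pi$. If the former is generated by a finite-state machine with rational outputs, the latter has finite memory.*

*Proof.* Let $y$, $f$, $\mu$ and $(P,o)$ be the values of the solution at the current scenario history. Primes denote values one step later. By (4),

$$z\le y'+x^{\rm cap}/N.\tag{8}$$

*Choice of phases.* Intersection $v$ keeps a vector $\gamma_v\in\mathbb R^{\mathcal S_v}$, initially zero. If an asserted atom prescribes a phase at $v$, that phase is selected. It is unique, since $\mu_v$ is the point mass on it. Otherwise a phase maximizing $\gamma_v+\mu_v$ is selected. In both cases we add $\mu_v$ to $\gamma_v$ and subtract one from the selected entry.

Write $k_v=|\mathcal S_v|$. The entries of $\gamma_v$ always sum to zero. They stay at least $-(1-1/k_v)$, because $\gamma_v$ is unchanged in the first case and the largest entry of $\gamma_v+\mu_v$ is at least $1/k_v$ in the second. The sum of any fixed $a$ entries therefore lies between $-a(1-1/k_v)$ and $(k_v-a)(1-1/k_v)$, an interval of length $k_v-1$.

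*Choice of actuations.* Link $l$ keeps a number $e_l$, initially zero. It is actuated if and only if it has the right of way and $e_l+f_l/c_l\ge1$. We update

$$e_l'=e_l+f_l/c_l-s_l.\tag{9}$$

Clearly $e_l\ge0$. We claim that $e_l<k$. Given $t$, let $t_0\le t$ be the last time at which $e_l<1$. A held link has $e_l'<1$, so $l$ is not held in steps $t_0,\dots,t-1$. By (5), the increase of $e_l$ over these steps is at most the increase of $\sum_{\sigma\ni l}\gamma_{\eta(l)}(\sigma)$. This is at most $k-1$, which proves the claim.

*Bound on the queues.* Define

$$B_l=y_l+\frac{x_l^{\rm cap}}N+c_le_l+\sum_j\beta_{jl}c_j(k-e_j),$$

so that $y_l\le B_l\le y_l+\Delta_l$. We show by induction that $x_l\le B_l$ for all $l\notin O\setminus O_\varphi$. This holds initially because $x[0]\le x^0$.

Suppose it holds at some step. A link $j$ that is not an entry link lies outside $O$, so $x_j\le\bar x_j+\Delta_j=x_j^{\rm cap}-\rho_j$. By (3), every supply term in (1) is then at least $c_l$. Thus $g_l=s_l\min\{x_l,c_l\}$ on all links. For $l\notin O\setminus O_\varphi$ this gives

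$$\tilde x_l\le[B_l-c_ls_l]_++\sum_j\beta_{jl}c_js_j+\overline d_l .$$

By (9),

$$B_l-c_ls_l=(y_l-f_l)+\Big(\frac{x_l^{\rm cap}}N+c_le_l'+\sum_j\beta_{jl}c_j(k-e_j)\Big),$$

and the second bracket is nonnegative. Substituting also $c_js_j=f_j+c_j(e_j-e_j')$, we obtain

$$\tilde x_l\le G_l(y,f)+\overline d_l+\frac{x_l^{\rm cap}}N+c_le_l'+\sum_j\beta_{jl}c_j(k-e_j').\tag{10}$$

If (7) applies to $l$, then (7), (8) and (10) give $\tilde x_l\le B_l'$. Otherwise $l\in o(i)$, and $x_l'\le x_l^{\rm cap}=z_l\le B_l'$ by (8). This completes the induction.

For $l\notin O$ we have shown $\tilde x_l\le B_l'\le\bar x_l+\Delta_l\le x_l^{\rm cap}$, so $l$ does not overflow. Each asserted queue atom is true, since $x_l\le y_l+\Delta_l\le b_l$ whenever $b_l$ is finite. Each asserted signal atom is true by construction. Hence $\varphi$ holds by (F1).

Finally, if $(f,\mu)$ takes finitely many rational values, then the entries of $\gamma$ and $e$ are bounded and have a common denominator. They therefore take finitely many values. ∎

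*Remark 1.* If $|\Theta|=1$ and there are no scenario atoms, as in [2], the scenario need not be announced. The controller may use any $i$ for which the observed next state is at most the state that the demand $\overline d(i)$ would have produced. Such an $i$ exists, and the induction goes through with it.

## VI. Finite State Representation

We now abstract an arbitrary convex game without partitioning $X$.

**Definition 3 (Plan).** A *plan of depth $N$* is a pair $q=(\theta,p)$ with $\theta\in\Theta$ and $p:I^{<N}\to\Lambda$. A *witness* for $q$ is a pair of maps $y_q:I^{\le N}\to X$ and $u_q:I^{<N}\to U$ such that

$$(y_q(w),u_q(w),y_q(wi))\in T(\theta w,p(w),i)\quad\text{for all }w\in I^{<N},\ i\in I.\tag{11}$$

For a fixed plan, (11) is a linear program. The root state $y_q(\varnothing)$ is one of its unknowns.

**Definition 4 (Lookahead abstraction).** The states of $\mathcal T_N$ are the plans of depth $N$ that have a witness. A plan is *initial* if $\theta=\theta^0$ and it has a witness with root state $y^0$. There is a transition $(\theta,p)\xrightarrow{i}(\theta',p')$ if

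$$\theta'=\theta i\quad\text{and}\quad p'(w)=p(iw)\ \text{ whenever }|w|\le N-2.\tag{12}$$

The controller chooses an initial plan $q_0$. At time $t$ the environment chooses $i_t$, and the controller must choose $q_{t+1}$ with $q_t\xrightarrow{i_t}q_{t+1}$. Writing $q_t=(\theta_t,p_t)$, the controller wins if it can always move and the sequence $(\theta_t,p_t(\varnothing),i_t)$ satisfies $\varphi$.

The abstraction has at most $|\Theta|\,|\Lambda|^{1+r+\dots+r^{N-1}}$ states. This bound involves neither the dimensions of $X$ and $U$ nor the number of inequalities. Condition (12) relates only labels, and the witnesses of consecutive plans may be far apart. The next theorem shows that little is lost.

**Theorem 1.** *Let $\Gamma$ be a convex game and let $N\ge1$.*

*(a) If $\Gamma$ has an exact solution, then the controller wins on $\mathcal T_N$.*

*(b) If the controller wins on $\mathcal T_N$, then $\Gamma$ has a $(1/N)$-solution. If the winning strategy has finite memory, this solution is generated by a finite-state machine with rational outputs.*

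*Proof.* (a) Let $(\lambda,y,u)$ be an exact solution. After the word $w$, choose the plan $(\theta^0w,\,w'\mapsto\lambda(ww'))$. The maps $w'\mapsto y(ww')$ and $w'\mapsto u(ww')$ form a witness, and its root state is $y^0$ when $w=\varnothing$. Consecutive plans satisfy (12). Their root labels are the labels of the solution, so $\varphi$ holds.

(b) Fix a rational witness for every state of $\mathcal T_N$. For the plan chosen at time zero, use at that time a rational witness with root state $y^0$. Fix a scenario sequence $i_0i_1\cdots$, and let $q_0,q_1,\dots$ be the plans chosen by the winning strategy. For $a\ge0$, follow the witness of $q_a$ along this sequence:

$$Y_t^a=y_{q_a}(i_a\cdots i_{t-1})\quad(a\le t\le a+N),\qquad U_t^a=u_{q_a}(i_a\cdots i_{t-1})\quad(a\le t<a+N).$$

For $a<0$ put $Y^a=Y^0$ and $U^a=U^0$.

For $0\le a\le t<a+N$, repeated use of (12) gives $p_a(i_a\cdots i_{t-1})=p_t(\varnothing)$. All witnesses that are active at time $t$ therefore use the same label. By (11),

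$$(Y_t^a,U_t^a,Y_{t+1}^a)\in T(\theta_t,p_t(\varnothing),i_t)\qquad\text{for }t-N<a\le t.\tag{13}$$

This includes negative $a$, for which $t<N$. Define

$$(y_t,u_t,z_t)=\frac1N\sum_{a=t-N+1}^{t}(Y_t^a,U_t^a,Y_{t+1}^a).\tag{14}$$

By convexity, $(y_t,u_t,z_t)$ lies in the polytope in (13). The sums defining $y_{t+1}$ and $z_t$ have all but one term in common, so

$$y_{t+1}-z_t=\frac1N\big(Y_{t+1}^{t+1}-Y_{t+1}^{t-N+1}\big)\in\frac1N(X-X).$$

Moreover $y_0=y^0$, and $y_t$, $u_t$ and $p_t(\varnothing)$ depend only on $i_0\cdots i_{t-1}$. They thus define maps on $I^*$ that satisfy (4). The labels satisfy $\varphi$ because the strategy wins.

To compute $y_t$ and $u_t$ it suffices to store the last $N$ plans, the last $N$ scenarios and $\min\{t,N\}$. This proves the last assertion. ∎

## VII. Synthesizing Controllers

### A. Synthesis Procedure

Let $\|\Gamma\|$ denote the encoding length of a convex game.

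**Corollary 1.** *There is an algorithm that, given $\Gamma$ and $N$, either returns a finite-state $(1/N)$-solution or correctly reports that $\Gamma$ has no exact solution. It runs in time*

$$(2|\Lambda|)^{O((2r)^N)}\;2^{2^{O(|\varphi|)}}\;\|\Gamma\|^{O(1)}.$$

*Proof.* Enumerate the plans, of which there are at most $|\Theta||\Lambda|^{(2r)^N}$. For each, solve (11) with and without the constraint $y_q(\varnothing)=y^0$. Each program contains at most $(2r)^N$ transition polytopes and is solved in time polynomial in its size. This gives $\mathcal T_N$ and its witnesses.

Form the product of $\mathcal T_N$ with the automaton of (F2), declare dead ends losing for the controller, and solve the parity game by (F3). If the controller loses, apply Theorem 1(a). If it wins, a memoryless strategy on the product is a finite-memory strategy on $\mathcal T_N$, and Theorem 1(b) applies. ∎

We can now prove the main result.

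**Theorem 2.** *There is an algorithm that takes a precision $N$ and an instance $\Pi$ as in Section IV, in which holding is allowed and queue and signal atoms are not negated. It either returns a finite-memory strategy that solves $\Pi$, or correctly reports that the stressed instance $\Pi_N$ has no solution. Its running time is*

$$2^{2^{O(\kappa)}}\,\|\Pi\|^{O(1)},\qquad \kappa=|\varphi|+N\log(2r)+\log(m+1),$$

*where the implied constants are absolute.*

*Proof.* If $x^0\not\le\bar x$, report that $\Pi_N$ has no solution. Otherwise apply Corollary 1 to $\Gamma_N$. If it reports that there is no exact solution, then $\Pi_N$ has no solution by Lemma 1. If it returns a $(1/N)$-solution, Lemma 2 gives the strategy.

By (6), $(2r)^N\log(2|\Lambda|)=2^{O(\kappa)}$. Also $\|\Gamma_N\|$ is at most $|\Lambda|$ times a polynomial in $\|\Pi\|$ and $\log N$. The time bound follows. ∎

A negative answer excludes every strategy for $\Pi_N$, including those that measure the full state, use infinite memory, or deliberately let queues spill back.

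### B. Computational Requirements

Theorem 2 has a doubly exponential factor, uses a margin proportional to the saturation flows, and assumes holding. We show that each of these is needed.

**Theorem 3.** *Consider the task of solving $\Pi$ or correctly reporting that $\Pi_N$ has no solution.*

*(a) Under ETH, the task cannot be performed in time $2^{2^{o(N)}}\|\Pi\|^{O(1)}$. This holds for one fixed formula, $r=2$, $m=0$, and demand automata that are clocks with $O(N)$ states.*

*(b) If the first term of $\Delta_l$ in (3) is replaced by $c_l/4$, the task is NP-hard for fixed $\varphi$ and $N$, with $r=|\Theta|=1$ and $m=0$.*

*(c) The conclusion of (b) also holds if (3) is kept but holding is forbidden in both $\Pi$ and $\Pi_N$.*

*Proof.* Take a Boolean formula with $M\ge2$ clauses of three literals each. In each part we build, in polynomial time, an instance such that $\Pi_N$ is solvable if the formula is satisfiable and $\Pi$ is unsolvable otherwise. Any algorithm for the task then decides satisfiability.

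In all three constructions each variable is an intersection. For the $j$th literal of clause $C$, a link $l_{C,j}$ ends at the intersection of its variable. That intersection has two phases, one containing the links of the positive literal and one those of the negative literal. Unless stated otherwise, demand is zero, and saturation flows, nonzero turn ratios and supply ratios equal one. Demand boxes are single points. All links have the same storage, and $\epsilon=x_l^{\rm cap}/N$.

*(a)* Let $h=8\lceil\log_2M\rceil$. By Hoeffding's inequality, a Hamming ball of radius $h/4$ in $\{1,2\}^h$ contains at most $2^he^{-h/8}\le2^h/M$ words. A greedy search therefore finds, in time polynomial in $M$, words $w_C$ for the $M$ clauses at pairwise distances greater than $h/4$.

The links $l_{C,j}$ are entry links, and there are no others. Let the storage be $80h$, and let $x^0_l=8h$, $O=\emptyset$ and $N=720h$. Then $\epsilon=1/9$ and $\Delta_l<3$. The demand automaton counts time up to $9h+1$. At time $8h+a$, where $0\le a<h$, scenario $i$ adds 64 vehicles to each of the three links of every clause $C$ for which letter $a+1$ of $w_C$ is $i$. Let $A_j$ be the queue atom "$x_{l_{C,j}}\le66h$ for all $C$", and let

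$$\varphi=\Box\big((\theta=9h)\to A_1\vee A_2\vee A_3\big).$$

Suppose the Boolean formula is satisfiable. In $\Pi_N$, actuate the links of the true literals for $8h$ steps, and then hold all links for $h$ steps. By time $9h$ the added demand contributes at most $h$ vehicles to a link.

At most one word $w_C$ is within distance $h/8$ of the last $h$ scenarios. The links of every other clause contain at most $8h+h+64\cdot7h/8=65h$ vehicles. For the exceptional clause, the link of a true literal contains at most $h+64h=65h$ vehicles. Since $65h\le66h-3$, some tightened atom $A_j$ holds. From then on, alternate the phases without holding. As $2\epsilon<1$, no queue ever exceeds $73h+1$, so none overflows.

Suppose the formula is unsatisfiable, and run any strategy for $\Pi$ from $x^0$ for $8h$ steps of scenario 1. For each variable, call false one literal whose phase was selected at most $4h$ times. Some clause $C$ has three false literals, and each of its links contains at least $4h$ vehicles. The environment now plays $w_C$. At time $9h$ each of these links contains at least $4h+64h-h>66h$ vehicles, so $\varphi$ fails.

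Since $N=O(\log M)$, the excluded running time would decide 3-SAT in time $2^{M^{o(1)}}$, contradicting ETH.

*(b)* Give each clause $C$ an intersection with three phases. The $j$th phase consists of one entry link $l'_{C,j}$, which feeds $l_{C,j}$. Let the storage be 10, and let $x^0_l=1$, $O=\emptyset$ and $N=200$. Then $\epsilon=1/20$ and the modified margin is $3/10$. Let $A_1$ bound all queues on the links $l_{C,j}$ by $3/2$, and let $A_2$ bound all queues on the links $l'_{C,j}$ by $1/2$. Take $\varphi=\bigcirc A_1\wedge\bigcirc\bigcirc\bigcirc A_2$.

Given a satisfying assignment, at step 0 actuate the links $l_{C,j}$ of all true literals, and at each clause the entry link of one true literal. Actuate the other two entry links of each clause at steps 1 and 2. In $\Pi_N$, the queues bounded by $A_1$ are at most $1+\epsilon\le6/5$ at time 1. Those bounded by $A_2$ are at most $3\epsilon\le1/5$ at time 3.

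Afterwards, cycle through all phases without holding. In any three steps each link is then actuated at least once and receives at most $9\epsilon<1/2$ vehicles. All queues stay below 3, so there is no blocking or overflow.

Conversely, consider a solution of $\Pi$ started at $x^0$. To meet $A_2$, it must actuate all three entry links of each clause in steps 0, 1 and 2, and hence one of them, say $l'_{C,j}$, at step 0. To meet $A_1$, it must then actuate $l_{C,j}$ at step 0. The phases at step 0 thus form a satisfying assignment.

*(c)* Now the links $l_{C,j}$ are entry links, and $O$ contains them all. Each feeds a link $l'_{C,j}$. The three links $l'_{C,j}$ of a clause form the only phase of a further intersection, where they feed a link $l_C$ with supply ratios $1/3$. The link $l_C$ has saturation flow $1/10$ and always has the right of way. Let the storage be 400 and $N=40000$, so that $\epsilon=1/100$. Let $x^0$ be 100 on entry links and zero elsewhere. Take $\varphi=\Box A$, where $A$ is "$x_{l_C}\le250$ for all $C$".

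Given a satisfying assignment, select the phases of the false literals forever, and consider $\Pi_N$. An actuated entry link never contains more than 100 vehicles. The total on it and its successor does not grow while the successor contains at least one vehicle, so this total stays below 102. The successor of an entry link that is never actuated contains at most $\epsilon$ vehicles.

Now consider the total on $l_C$, the three links $l'_{C,j}$, and the at most two actuated entry links of $C$. It does not grow while $x_{l_C}\ge1/10$, because $6\epsilon<1/10$. It therefore stays below 205. Since $\Delta_{l_C}<7$, the tightened atom always holds, and these bounds also exclude blocking and overflow outside $O$.

If the formula is unsatisfiable, run any strategy for $\Pi$ from $x^0$. No queue can exceed 300, so nothing is blocked. For each variable, call false one literal whose phase is selected in at least 100 of the first 200 steps. Without holding, its entry links are emptied. Some clause $C$ has three false literals. By time 201, all 300 of its vehicles have entered $l_C$ and at most 21 have left, so $A$ fails. ∎

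### C. Constrained Linear Systems

Theorem 1 also applies beyond traffic. Consider $x'=Ax+Bu+d$ with a given initial state, a disturbance $d\in\{d^1,\dots,d^r\}$ and a polytopic constraint $(x,u)\in Z$. Let $X$ be the projection of $Z$ on the states, and let $E=X-X$. The atoms of $\varphi$ are polytopes in $(x,u)$, with any number of facets, and are not negated.

For $0<\delta<1$, call the problem *$\delta$-robustly solvable* if some strategy enforces $\varphi$ and the constraint after two changes. An arbitrary perturbation in $\delta E$ is added at each step, and $Z$ and the atoms are shrunk, each such set $P$ becoming $\{\zeta:\zeta+\delta(Z-Z)\subseteq P\}$.

**Corollary 2.** *Fix $|\varphi|$, $r$ and a rational $\delta$. Given a $\delta$-robustly solvable problem, one can compute in polynomial time a controller that enforces $\varphi$ and the constraint on the unperturbed system. The controller solves one linear program per step. No separate stability or controllability hypothesis is needed.*

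*Proof.* Take sets of shrunk atoms as labels. The shrunk problem without perturbation is then a convex game with an exact solution. With $N=\lceil2\delta^{-3}\rceil$, Corollary 1 gives a reference $(y_t,\bar u_t)$ that meets the shrunk requirements and obeys the dynamics up to defects in $E/N$. It remains to track it within $\delta(Z-Z)$.

Let $K\subseteq X$ be the closed convex hull of the states that the robust strategy visits under $d\equiv d^1$ and all perturbations. By convexity and compactness, every $x\in K$ has an input $u$ with $(x,u)\in Z$ and $Ax+Bu+d^1+\delta E\subseteq K$. Put $\Omega=K-K$, so that $\delta E\subseteq\Omega\subseteq E$. Taking differences, every $\xi\in\Omega$ has an input $\nu$ with $(\xi,\nu)\in Z-Z$ and $A\xi+B\nu+\delta\Omega\subseteq\Omega$. Comparing support functions gives $A\xi+B\nu\in(1-\delta)\Omega$. Thus $\Omega$ is contractive in the sense of [21].

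Let $J=\lceil\delta^{-1}\ln(2/\delta)\rceil$. By scaling, every $\xi_0\in(2/N)E$ starts a trajectory of $\xi'=A\xi+B\nu$ with

$$(\xi_j,\nu_j)\in\frac{2(1-\delta)^j}{N\delta}(Z-Z)\quad(0\le j<J),\qquad\xi_J\in E/N.$$

Such a *correction* can be found by a linear program that does not involve $\Omega$.

At each step, start a correction from the newest tracking defect plus the endpoint of the correction started $J$ steps earlier, if there is one. This point lies in $(2/N)E$. Apply $\bar u_t$ plus the inputs of the active corrections. By linearity, $(x_t-y_t,u_t-\bar u_t)$ is the sum of the active corrections. It therefore lies in $\frac{2}{N\delta^2}(Z-Z)\subseteq\delta(Z-Z)$. ∎

## VIII. Case Study

Extend the corridor of [2] from four intersections to any number, keep two demand boxes, allow holding, and let all entry links overflow. The objective there has three parts: corridor queues eventually stay below a threshold, each phase at the last intersection lasts at least two steps, and every cross street is served infinitely often.

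The first two parts use one queue atom and two signal atoms, with durations referring to the right of way. We add the requirement that the cross phase of the last intersection is selected infinitely often. Only the first corridor link belongs to $O_\varphi$, so $m=1$ and $|\Lambda|=32$. The abstraction of depth $N$ has at most $32^{2^N-1}$ states, however long the corridor is.

The third part needs no further atoms. Solve $\Gamma_N$ with depth $2N$, which leaves a slack of $x^{\rm cap}/(2N)$ in (8). Let $\mu_v^\circ$ equal $\mu_v$ when an asserted atom prescribes the phase at $v$, and be uniform otherwise. Let $f^\circ$ attain the upper bound in (5) for $\mu^\circ$. In Lemma 2, use $(1-\omega)(f,\mu)+\omega(f^\circ,\mu^\circ)$ in place of $(f,\mu)$. This raises $G_l$ by at most $\omega(c_l+\sum_j\beta_{jl}c_j)$, which the slack absorbs for small rational $\omega>0$. Each cross street now has $f_l/c_l\ge\omega/2$ infinitely often. Since $e_l$ is bounded, it is actuated infinitely often.

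The example also shows the limits of the result. With the 15-second step of [2], the margin on the second corridor link exceeds 80 vehicles while its storage is 50, so Theorem 2 says nothing for those numerical values. The guarantee is informative when links store many steps of saturation flow, that is, for long links or short steps, and when $N$ is large compared with $x_l^{\rm cap}/c_l$. Initial states must also leave some free space on links outside $O$. Enumerating all plans is out of reach at such $N$, and we report no numerical experiments.

## IX. Conclusions

For signals that can hold traffic and LTL objectives that bound queues from above, synthesis up to a local margin is fixed-parameter tractable. The parameters are the length of the formula, the number of scenarios, the precision, and the number of constrained entry links that may overflow. The size of the network enters only polynomially, whatever its topology. The abstraction behind this result records commitments about the future and needs only convexity, so it also applies to constrained linear systems with finitely many disturbance values.

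Three questions remain. We do not know whether the double exponential is necessary when the demand automaton has a single state. The traffic theorem does not cover lower bounds on queues or throughput. Finally, Theorem 1(b) remains valid on any subset of the plans, so generating plans only as the game solver needs them may lead to a usable method.
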